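# Gradient Imbalance over a Whole Training Run: Exact Solutions and a Classification of Preference Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) weights the probabilities of the winning and the losing response unequally, and several methods reweight them. The basic theorem on this imbalance, due to Ma et al. (2025), gives the first-order change of the policy in one epoch of uniformly sampled data, for DPO and approximately for a balanced loss. In the same model, we integrate both updates exactly over a whole training run, for arbitrary samplers, labels and schedules. The probability of every out-of-distribution (OOD) response is an explicit function of the conditional distribution on the covered responses. We then determine all reweightings with this property when at least five responses are covered. They form a one-parameter family through DPO and the balanced loss. Every other reweighting whose direction reverses with the label, including Balanced-DPO, can reach any OOD mass in $(0,1)$ together with any conditional distribution. We deduce the exact worst-case OOD mass of DPO, a necessary and sufficient condition for balancing to lower the OOD mass, and a one-sided rule that has the OOD guarantees of both.

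## 1. Introduction

DPO (Rafailov et al., 2023) trains a language model on preference pairs without a reward model. Its loss constrains only probability ratios among responses in the data. The optimization dynamics decide how much probability is left for all other responses.

Ma et al. (2025) study these dynamics in a softmax model with orthogonal logit gradients. Their main result (their Theorem 2) says that one epoch changes the probability $p_i$ of response $i$ in proportion to

$$p_i\Big(w_i-\sum_j w_jp_j\Big)\quad\text{for DPO},\qquad p_i\Big(w_ip_i-\sum_j w_jp_j^2\Big)\quad\text{for a balanced loss}.$$

Here $w_i$ is the net preference signal for $i$, and the second formula is an approximation for small probabilities. They use these formulas to discuss distribution shift, data quality and OOD responses. Three questions remain.

1. **Accumulation:** Which policy do the updates produce after many epochs?
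2. **Other weights:** Practical methods balance only partly. Do they behave like something between the two cases?
3. **Comparison:** When does balancing lower the final OOD mass?

We answer these questions in the same model. Our contributions are the following.

1. **An exact form of the update theorem.** Theorem 1 gives the policy at every time of every run, in terms of its conditional distribution on the covered responses. It needs neither uniform sampling nor small probabilities. It applies to a family that we call *Möbius rules*, which contains DPO and the balanced loss.
2. **A converse.** Theorem 2 shows that no other rule admits such a formula when at least five responses are covered. For rules that reverse with the label there is no intermediate case: the OOD mass is either determined or entirely unconstrained. This holds for each fixed reference policy and allows nonsmooth rules.
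3. **Sharp consequences.** We find the worst-case OOD mass (Theorem 3), decide exactly when balancing helps (Theorem 4), and classify published reweightings (Proposition 3).

## 2. Related Works

We discuss methods that reweight DPO, analyses of its dynamics, and the origin of our tools.

Feng et al. (2024) identified the unequal gradients. Ma et al. (2025) proposed Balanced-DPO and its clipped "naive" versions. AdaDPO (S. Chen et al., 2026) balances each pair, up to a ceiling. Cho et al. (2025) mix the reference policy into the probability of the loser. Asadi et al. (2025) and Pipano et al. (2026) study the loss of in-sample probability through optimal solutions, and modify the objective to counter it.

Razin et al. (2025) and Ren and Sutherland (2025) describe where an update sends probability, and W. Chen et al. (2026) give a band of gradient ratios within which the winner does not fall while the loser does. These analyses allow shared parameters but are local in time. Over whole runs, Shi et al. (2025) prove convergence rates for tabular DPO when all responses are sampled. Xu et al. (2026) solve the margin dynamics on two responses, where no probability can leak. It is known that tabular DPO preserves the mean logit (see, e.g., Huang et al., 2025). The DPO case of Theorem 1 follows directly from that observation, and we do not count it as new. To our knowledge the other cases and the converse are new.

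The alternative between integrability and accessibility goes back to Frobenius, Carathéodory, Chow and Rashevskii (see Montgomery, 2002). Marcotte et al. (2023) use Lie brackets to count conservation laws of gradient flows, and Sweeney (2026) uses them to predict effects of training order. A nonzero bracket does not by itself exclude an isolated invariant hypersurface that confines training. The main step of our proof shows that even one such barrier forces the rule to be Möbius.

## 3. Preliminaries

### 3.1 Formulation

Fix a prompt and a finite response set $\mathcal A=T\sqcup O$. The data compare responses in $T=\{1,\dots,m\}$, where $m\ge2$. The OOD set $O$ is nonempty. The policy is $p_i=e^{s_i}/Z$ with $Z=\sum_{j\in\mathcal A}e^{s_j}$. Write

$$\rho=\sum_{k\in O}p_k,\qquad q_i=\frac{p_i}{1-\rho}\quad(i\in T),\qquad S=\sum_{j\in\mathcal A}p_j^2 .$$

We call $\rho$ the *OOD mass* and $q$ the *conditional*. All distributions have full support. Training starts at the reference policy, with $s=\log p^{\rm ref}$.

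**Definition 1.** A *rule* is a positive, locally Lipschitz function $\lambda$ on $\{(x,y):x,y>0,\ x+y<1\}$. A method follows $\lambda$ if its negative logit gradient on the sample $i\succ j$ is a positive multiple of

$$X_{ij}=\lambda(p_i,p_j)\nabla_s\log p_i-\nabla_s\log p_j=\lambda(p_i,p_j)(e_i-p)-(e_j-p).$$

Put $\Lambda(x,y)=\lambda(x,y)\lambda(y,x)$. The rule is *reversible* if $\Lambda\equiv1$, that is, if flipping a label reverses the direction of the update.

DPO follows $\lambda=1$. A loss is *balanced* if its derivatives in the two probabilities cancel on each sample, which means $\lambda=x/y$. Both rules are reversible.

### 3.2 Assumptions

We take Assumptions 1 and 2 of Ma et al. as equalities.

**Assumption 1.** The gradients of the logits with respect to the parameters are orthogonal and have a common norm.

Gradient flow on the parameters is then gradient flow on the logits, up to the time scale. A common correlation below $1$ between distinct logits would change nothing, because the coordinates of $X_{ij}$ sum to zero.

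A *run* is a solution, on a finite time interval and starting at the reference, of

$$\dot s=\sum_{i\ne j\in T}c_{ij}(t)X_{ij},$$

where the $c_{ij}\ge0$ are bounded and piecewise continuous. These weights absorb the sampler, the labels, the learning rate, the coefficient $\beta$ and the sigmoid factor of the loss. With $\lambda_{ij}=\lambda(p_i,p_j)$, the equation becomes

$$\dot s=v-Vp,\qquad v=\sum_{i\ne j}c_{ij}(\lambda_{ij}e_i-e_j),\qquad V=\sum_i v_i. \tag{1}$$

The vector $v$ vanishes on $O$.

## 4. Theory

We first integrate (1) and classify the rules, and then draw the consequences. All proofs are in the appendix.

### 4.1 General Analysis

Let $G(q)$ and $H(q)$ be the geometric and harmonic means of $q_1,\dots,q_m$. Their ratio $D(q)=G(q)/H(q)$ is at least $1$, with equality only at the uniform distribution $U$ on $T$. For $\xi>\xi_-:=-1/\max_{k\in O}p_k^{\rm ref}$, define

$$P(\xi)=\prod_{k\in O}(1+\xi p_k^{\rm ref})^{1/m},\qquad \Phi(\xi)=\frac1{(1-\rho^{\rm ref})P(\xi)}\sum_{k\in O}\frac{p_k^{\rm ref}}{1+\xi p_k^{\rm ref}} .$$

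Both are bijections onto $(0,\infty)$. The function $P$ increases and $\Phi$ decreases.

**Lemma 1.** Along every run of every rule,

$$\dot p_i=p_i\Big(v_i-\sum_jp_jv_j-V(p_i-S)\Big). \tag{2}$$

Moreover, at each time there is a scalar $\xi>\xi_-$ such that

$$e^{s_i}=(1-\rho^{\rm ref})P(\xi)\frac{G(q^{\rm ref})}{G(q)}\,q_i\quad(i\in T),\qquad e^{s_k}=\frac{p_k^{\rm ref}}{1+\xi p_k^{\rm ref}}\quad(k\in O). \tag{3}$$

In particular,

$$\frac{\rho}{1-\rho}=\frac{G(q)}{G(q^{\rm ref})}\,\Phi(\xi). \tag{4}$$

For DPO we have $v=w$ and $V=0$, so (2) is the first formula of Ma et al. For their balanced loss we have $v_i=p_iw_i$, and (2) is their second formula minus $p_i(p_i-S)\sum_jp_jw_j$. This correction matters even when all probabilities are small. For example, let the OOD mass be negligible, let half of the $m$ responses have $(p_i,w_i)=(\frac3{2m},1)$, and let the others have $(\frac1{2m},-1)$. The correction then cancels a quarter of the update, for every even $m$.

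By Lemma 1, only the scalar $\xi$ remains to be found.

**Definition 2.** A rule is *Möbius* if

$$\lambda(x,y)=\frac{x(a+by)}{y(a+bx)}$$

for constants $a,b$ with $a+bx>0$ on $(0,1)$. Its *index* is $\alpha=\frac{ma}{ma+b}\in[0,\frac m{m-1}]$. The index determines the rule, which we denote by $\lambda_\alpha$.

DPO has index $0$, and the balanced loss has index $1$.

**Theorem 1 (exact policy).** Let $\alpha\in[0,\frac m{m-1}]$ and $\bar u^{\rm ref}=\frac1m\sum_{i\in T}1/p_i^{\rm ref}$. For every conditional $q$, the equation

$$\xi=\alpha\,\bar u^{\rm ref}\left(\frac{D(q)}{D(q^{\rm ref})P(\xi)}-1\right) \tag{5}$$

has a unique root $\xi_\alpha(q)>\xi_-$. Let $\rho_\alpha(q)$ be the OOD mass that (4) assigns to this root.

1. At every time of every run of $\lambda_\alpha$, the policy is given by (3) with $\xi=\xi_\alpha(q)$.
2. If $\lambda\ge\lambda_\alpha$ everywhere, all runs of $\lambda$ satisfy $\rho\le\rho_\alpha(q)$. If $\lambda\le\lambda_\alpha$ everywhere, they satisfy $\rho\ge\rho_\alpha(q)$.

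Thus two runs of a Möbius rule that reach the same conditional reach the same policy, whatever data they used.

For a general rule, let $\mathcal R(q)$ be the set of final OOD masses of the runs that end with conditional $q$.

**Theorem 2 (classification).** For every rule, $\mathcal R(q)$ is a nonempty interval. Suppose that $m\ge5$ and that $\lambda$ is not Möbius. Then, for every reference policy and every $q$:

1. $\mathcal R(q)$ contains more than one point.
2. If $\Lambda\le1$ everywhere, then $\sup\mathcal R(q)=1$.
3. If $\Lambda\ge1$ everywhere, then $\inf\mathcal R(q)=0$.

In particular, for $m\ge5$, **a reversible rule is either Möbius, with $\mathcal R(q)=\{\rho_\alpha(q)\}$ for all $q$, or has $\mathcal R(q)=(0,1)$ for all $q$.**

Consider $\lambda=\sqrt{x/y}$, the geometric mean of DPO and the balanced rule. It has a run that restores every probability ratio within $T$ to its reference value and leaves $99\%$ of the mass on $O$. Under DPO or the balanced rule, restoring these ratios restores the whole reference policy.

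### 4.2 Synthetic Examples

The final conditional is explicit for Bradley–Terry data. Let $n_{ij}=n_{ji}\ge0$ be the weights of a connected comparison graph on $T$, let $r$ be a reward, and let $\beta>0$. With $\sigma$ the logistic function, set

$$L=-\sum_{i\ne j}n_{ij}\,\sigma(r_i-r_j)\log\sigma\Big(\beta\log\frac{p_i}{p_i^{\rm ref}}-\beta\log\frac{p_j}{p_j^{\rm ref}}\Big),\qquad w=-\nabla_sL .$$

The two flows compared by Ma et al. correspond to $v=w$ and $v_i=p_iw_i$.

**Proposition 1.** Both flows converge. Their limits are given by Theorem 1 with $q_i\propto p_i^{\rm ref}e^{r_i/\beta}$, and with $\alpha=0$ and $\alpha=1$ respectively.

For a uniform reference, Theorem 1 takes a simple form. At all times, every $k\in O$ satisfies

$$p_k=\Big(\prod_{i\in T}p_i\Big)^{1/m}\ \text{ under DPO},\qquad p_k=\Big(\frac1m\sum_{i\in T}\frac1{p_i}\Big)^{-1}\ \text{ under a balanced loss}. \tag{6}$$

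In this case, balancing replaces a geometric mean by a harmonic mean.

### 4.3 Detailed Analysis

#### 4.3.1 Distribution Shift

The divergence between the uniform distribution on $T$ and the reference conditional determines the worst case for DPO exactly.

**Theorem 3.** The largest OOD mass over all runs of $\lambda_\alpha$ is $\rho_\alpha(U)<1$. For DPO,

$$\max_{\rm runs}\frac\rho{1-\rho}=\frac{\rho^{\rm ref}}{1-\rho^{\rm ref}}\,\exp\mathrm{KL}(U\,\|\,q^{\rm ref}).$$

If $m\ge5$ and $q^{\rm ref}\ne U$, every other rule with $\Lambda\le1$ has a strictly larger worst-case OOD mass.

Under these conditions, no reversible reweighting matches DPO in the worst case.

#### 4.3.2 Data Quality

Under a Möbius rule, corrupted labels affect the policy only through $q$. Other rules can retain an effect that is invisible in the ratios within $T$. A standard discretization argument transfers this to stochastic gradient descent (SGD).

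**Corollary 1.** Let $m\ge5$, and let $\lambda$ be a non-Möbius rule with $\Lambda\le1$. Suppose that an SGD step on $i\succ j$ is $s\leftarrow s+\eta\,\omega_{ij}(s)X_{ij}(s)$, with $\omega_{ij}$ positive and locally Lipschitz. For every $q$, every $\varepsilon>0$ and all sufficiently small $\eta$, some finite list of samples brings the conditional within $\varepsilon$ of $q$ and the OOD mass above $1-\varepsilon$.

Such a list has positive probability under Bradley–Terry labels and a sampler that covers all pairs. In contrast, the DPO bound of Theorem 3 holds for every list and every step size. Indeed, a DPO step on the logits preserves both the OOD logits and $\sum_{i\in T}s_i$.

#### 4.3.3 OOD Responses

Theorem 7 of Ma et al. compares single updates under an independence hypothesis. The next result compares whole runs and needs no such hypothesis.

**Theorem 4.** As a function of $\alpha$, the mass $\rho_\alpha(q)$ is strictly decreasing if $D(q)>D(q^{\rm ref})$, constant if $D(q)=D(q^{\rm ref})$, and strictly increasing otherwise.

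So, at the same conditional, a balanced loss leaves less OOD mass than DPO if and only if training has increased the ratio of the geometric to the harmonic mean. The difference can be extreme in either direction.

**Proposition 2.** Let $m\ge3$ and $\varepsilon>0$. In the setting of Proposition 1, there is an instance on which the limiting OOD mass is below $\varepsilon$ for DPO and above $1-\varepsilon$ for the balanced flow. There is also an instance on which the roles are exchanged.

## 5. Method

We apply the theory to published weights and then give two rules with guarantees.

### 5.1 Existing Reweightings

**Proposition 3.** Let $m\ge5$, $\Delta>0$ and $C\ge1$. The following holds for every reference and every $q$.

| Method | $\lambda(x,y)$ | $\mathcal R(q)$ |
|---|---|---|
| DPO | $1$ | $\{\rho_0(q)\}$ |
| Balanced loss, unclipped AdaDPO | $x/y$ | $\{\rho_1(q)\}$ |
| Power weight, $\gamma\notin\{0,1\}$ | $(x/y)^\gamma$ | $(0,1)$ |
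| Balanced-DPO | $\log y/\log x$ | $(0,1)$ |
| AdaDPO with ceiling $C$ | $\min(C,x/y)$ | supremum $1$ |
| Naive Balanced DPO, symmetric | $1+\mathrm{clip}(\log\frac xy,\frac1{1+\Delta}-1,\Delta)$ | supremum $1$ |
| Naive Balanced DPO, asymmetric | $1+\mathrm{clip}(\log\frac xy,0,\Delta)$ | within $(0,\rho_0(q)]$ |

Here AdaDPO means its policy-space form without length normalization. The last two rows are consistent with the SafeRLHF experiments of Ma et al., where the asymmetric version improved on DPO and the symmetric version did not. We do not claim that this mechanism caused that outcome.

### 5.2 Rules with Guarantees

Theorem 2 identifies how to interpolate between DPO and the balanced rule while keeping the OOD mass determined. For $\tau\ge0$, the loss

$$-\log\sigma\Big(\beta\log\frac{p_i+\tau}{p_i^{\rm ref}+\tau}-\beta\log\frac{p_j+\tau}{p_j^{\rm ref}+\tau}\Big)$$

on the sample $i\succ j$ follows the Möbius rule with $(a,b)=(\tau,1)$. Its index is $m\tau/(1+m\tau)$.

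If reversibility is dropped, one can have both guarantees at once. The rule $\lambda=\max(1,x/y)$ dominates $\lambda_0$ and $\lambda_1$. By Theorem 1, all its runs satisfy

$$\rho\le\min\{\rho_0(q),\rho_1(q)\}.$$

It can be implemented with the stop-gradient construction of Naive Balanced DPO. Both modifications may change which conditional is learned, and the guarantees refer to the conditional actually reached.

## 6. Discussion and Limitation

The results concern the model of Assumption 1, and we report no experiments. General correlations between logits and adaptive optimizers are not covered. For $\alpha>0$, Theorem 1 is a statement about gradient flow.

Theorem 1 holds for all $m\ge2$, but we prove the converse only for $m\ge5$. The converse fails for $m=2$, where every reversible rule moves along a single curve. We leave $m=3,4$ open. Weights that depend on response lengths or on unequal reference probabilities lie outside Definition 1.

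Theorem 2 describes what some run can do. These runs may be long and may use both labels of a pair. We do not estimate the drift on typical data.

## 7. Conclusion

The one-epoch updates of DPO and of a balanced loss can be integrated exactly. With at least five covered responses, they belong to the only family of rules for which the learned conditional determines the policy. Every other reversible rule can reach any OOD mass. A reweighting should therefore be compared with the Möbius family before it is treated as a compromise between the two.

## Appendix: Omitted Proofs

### Lemma 1 Proof

Substituting (1) into $\dot p_i=p_i(\dot s_i-\sum_jp_j\dot s_j)$ gives (2).

Put $u_i=e^{-s_i}$, so that $u_ip_i=1/Z$. By (1), $\sum_{i\in\mathcal A}s_i$ is constant and $\dot u_i=-u_iv_i+V/Z$. Since $v$ vanishes on $O$, the difference $\xi=u_k-1/p_k^{\rm ref}$ is the same for all $k\in O$. This is the second half of (3), and

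$$\dot\xi=V/Z,\qquad \frac d{dt}(u_i-\xi)=-u_iv_i\quad(i\in T). \tag{7}$$

Let $\bar s=\frac1m\sum_{i\in T}s_i$. Conservation of the logit sum gives

$$e^{\bar s}=(1-\rho^{\rm ref})G(q^{\rm ref})P(\xi).$$

The first half of (3) follows from $e^{s_i}=e^{\bar s}q_i/G(q)$. Summing (3) over $O$ and over $T$ gives (4). ∎

### Theorem 1 Proof

Write (5) as $\xi=\alpha E_q(\xi)$. The function $E_q$ is decreasing and tends to $+\infty$ at $\xi_-$. Hence $\xi-\alpha E_q(\xi)$ has slope at least $1$ and exactly one zero. This zero is continuous in $q$, and equals $0$ when $\alpha=0$.

Let $\bar u=\frac1m\sum_{i\in T}u_i$. By (3),

$$\bar u=\bar u^{\rm ref}\frac{D(q)}{D(q^{\rm ref})P(\xi)},\qquad\text{so}\qquad E_q(\xi)=\bar u-\bar u^{\rm ref}. \tag{8}$$

For any constants $a,b$, put $F=ma\,\bar u-(ma+b)\xi$. By (7),

$$\dot F=-\frac1Z\sum_{i\in T}\frac{a+bp_i}{p_i}\,v_i. \tag{9}$$

Now take the constants of $\lambda_\alpha$. Substituting $v$ from (1),

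$$\dot F=-\frac1Z\sum_{i\ne j}c_{ij}\,\frac{a+bp_i}{p_i}\,\big(\lambda(p_i,p_j)-\lambda_\alpha(p_i,p_j)\big).$$

Also $F(0)-F(t)=(ma+b)(\xi-\alpha E_q(\xi))$, and $ma+b>0$.

If $\lambda=\lambda_\alpha$, then $F$ is constant, so $\xi=\xi_\alpha(q)$. If $\lambda\ge\lambda_\alpha$, then $F$ does not increase, so $\xi\ge\xi_\alpha(q)$ and (4) gives $\rho\le\rho_\alpha(q)$. The case $\lambda\le\lambda_\alpha$ is symmetric.

For a uniform reference, $\alpha=0$ gives $s_k=\bar s$ and $\alpha=1$ gives $u_k=\bar u$. This proves (6). ∎

### Theorem 2 Proof

We show that the conditional can be steered freely (Lemma 2). We then show that a failure of the theorem produces an invariant hypersurface (Lemma 3), and that only Möbius rules have one (Lemma 4).

Let $M$ be the manifold of logit vectors of the form (3). Write $(s_i)_{i\in T}=\delta+\bar s\mathbf 1$, where $\delta$ lies in $\mathbb R^m_0=\{d:\sum_id_i=0\}$. Then $(\delta,\bar s)\in\mathbb R_0^m\times\mathbb R$ are global smooth coordinates on $M$. Fixing $q$ is the same as fixing $\delta$, and we call the resulting line a *fibre*. On each fibre, $\bar s\mapsto\rho$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$.

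The computations (2), (7) and (9) hold for any velocity $\dot s=v-Vp$ with $v\in\mathbb R^T$, and each such velocity is tangent to $M$. Summing over $T$ gives $m\dot{\bar s}=V\rho$, so

$$v_i=\dot\delta_i+\dot{\bar s}\,(1+mp_i/\rho). \tag{10}$$

Thus the vectors $v$ correspond bijectively to the tangent vectors of $M$. Let $\Omega\subset M$ be the set of endpoints of runs.

**Lemma 2.** For $d\in\mathbb R_0^m$ there are injective maps $\Psi_d:M\to M$, jointly continuous in $d$ and the point, with $\Psi_d(\Omega)\subset\Omega$. The map $\Psi_d$ adds $d$ to $\delta$ and changes $\bar s$ by at most $\|d\|_\infty$.

*Proof.* For real $t$, set $v_i=d_i+t(1+mp_i/\rho)$ and

$$\chi(t)=v_1+\sum_{j=2}^m\big(v_j^+/\lambda_{j1}-\lambda_{1j}v_j^-\big),$$

where $v_j^\pm=\max(\pm v_j,0)$. The function $\chi$ has slope at least $1$, and $\chi(-\|d\|_\infty)\le0\le\chi(\|d\|_\infty)$. So it has a unique zero. This zero satisfies $|t|\le\|d\|_\infty$ and is locally Lipschitz in $(s,d)$.

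At the zero, the nonnegative weights $c_{j1}=v_j^+/\lambda_{j1}$ and $c_{1j}=v_j^-$ produce exactly $v$ in (1). By (10), the resulting vector field has $\dot\delta=d$ and $\dot{\bar s}=t$. It is bounded and locally Lipschitz in our coordinates, hence complete. Let $\Psi_d$ be its time-one map. ∎

An *invariant graph* is a set $\Sigma=\{\bar s=h(\delta)\}$, with $h\in C^1(\mathbb R_0^m)$, to which every $X_{ij}$ is tangent.

**Lemma 3.** An invariant graph exists in each of the following cases.

- (a) $\Lambda\le1$, and $\bar s$ is bounded below on the intersection of $\Omega$ with some fibre.
- (b) $\Lambda\ge1$, and $\bar s$ is bounded above on such an intersection.
- (c) Some fibre meets $\Omega$ in exactly one point.

*Proof.* In case (a), let $h(\delta)=\inf\{\bar s:(\delta,\bar s)\in\Omega\}$. By Lemma 2, every fibre meets $\Omega$, and $h(\delta')\le h(\delta)+\|\delta-\delta'\|_\infty$. So $h$ is finite everywhere and Lipschitz. The closure $\overline\Omega$ contains the graph of $h$ and lies on or above it. By continuous dependence on initial conditions, the local forward flow of $X_{ij}$ preserves $\overline\Omega$.

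By Rademacher's theorem, $h$ is differentiable almost everywhere. At such a point of the graph, write $\dot{\bar s}-\langle\nabla h,\dot\delta\rangle=\langle\psi,v\rangle$ with $\psi\in\mathbb R^T$. By (10),

$$\sum_i\psi_i(1+mp_i/\rho)=1,\qquad \langle\nabla h,d\rangle=-\langle\psi,d\rangle\quad(d\in\mathbb R_0^m). \tag{11}$$

The flow of $X_{ij}$ cannot pass below the graph, so $\lambda_{ij}\psi_i\ge\psi_j$ for all $i\ne j$. Some $\psi_j$ is positive by (11), and therefore all are. Multiplying the inequalities for $(i,j)$ and $(j,i)$ and using $\Lambda\le1$ shows that

$$\lambda_{ij}\psi_i=\psi_j\qquad(i\ne j). \tag{12}$$

By (11) and (12), $\nabla h$ agrees almost everywhere with a continuous function of $\delta$. Since $h$ is Lipschitz, it is $C^1$. Then (12) holds everywhere by continuity, which is the required tangency.

In case (b), use the supremum. Then $\lambda_{ij}\psi_i\le\psi_j$, all $\psi_i$ are again positive, and $\Lambda\ge1$ gives (12).

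In case (c), injectivity of $\Psi_d$ shows that every fibre meets $\Omega$ exactly once. So $\Omega$ is itself a Lipschitz graph. Both inequalities hold, and (12) follows without any condition on $\Lambda$. ∎

**Lemma 4.** If $m\ge5$ and an invariant graph $\Sigma$ exists, then $\lambda$ is Möbius.

*Proof.* The tangent space of $\Sigma$ is $\{v:\langle\psi,v\rangle=0\}$, where $\psi$ is continuous and positive and satisfies (12). Put $\nu_i=p_i\psi_i$ and $\mu(x,y)=x/(y\lambda(x,y))$. On $\Sigma$,

$$\nu_i/\nu_j=\mu(p_i,p_j). \tag{13}$$

We will show that $\nu$ is proportional to $(a+bp_i)_{i\in T}$ for fixed $a,b$, first near one point and then on all of $\Sigma$.

**Step 1: free coordinates.** By (2), $\dot p_i=p_i(\Gamma v)_i$ for $i\in T$, where

$$\Gamma_{ij}=\langle e_i-p,e_j-p\rangle=\mathbb 1_{i=j}-p_i-p_j+S .$$

The vectors $e_i-p$, $i\in T$, are independent because $O\ne\emptyset$. So $\Gamma$ is invertible. Let $N=\Gamma^{-1}\psi\ne0$. The tangent space of $\Sigma$ is then described by the single relation $\sum_iN_i\dot p_i/p_i=0$.

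Call $J\subset T$ *free* at a point if $N_i\ne0$ for some $i\notin J$. This is an open condition, and it makes $(p_i)_{i\in J}$ a $C^1$ submersion on $\Sigma$. Such a map is a projection in suitable local coordinates. It is therefore open, and a measurable subset of its image is null exactly when its preimage is null.

Expanding $\Gamma N=\psi$ also gives

$$p_iN_i=\nu_i+C_1p_i+C_2p_i^2, \tag{14}$$

where $C_1,C_2$ depend on the point but not on $i$.

**Step 2: an integrability identity.** Suppose that $\{i,j,l\}$ is free on an open set $W\subset\Sigma$. Suppose also that $\nu_i:\nu_j:\nu_l=f_i(p_i):f_j(p_j):f_l(p_l)$ on $W$, for positive Lipschitz functions $f_i,f_j,f_l$. We claim that almost everywhere on $W$,

$$\sum_{\rm cyc}f_l\,p_ip_j\,(p_i+p_j-S)\,(f_i'-f_j')=0. \tag{15}$$

The sum is over the cyclic permutations of $(i,j,l)$, and each function is evaluated at its own coordinate.

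By (7), the functions $z_i=u_i-\xi$, $i\in T$, are local coordinates on $M$. The derivative $\partial_j=\partial/\partial z_j$ corresponds to $v=-Zp_je_j$. Hence

$$\partial_jp_i=Zp_ip_j(p_i+p_j-S)\qquad(i\ne j). \tag{16}$$

In these coordinates, the tangent space of $\Sigma$ is $\sum_i\nu_i\,dz_i=0$. So on $\Sigma$, $z_l$ is locally a $C^1$ function of the other coordinates, with derivatives $-f_i/f_l$ in $z_i$ and $-f_j/f_l$ in $z_j$. These derivatives are locally Lipschitz. The mixed second derivatives agree as distributions, and hence almost everywhere:

$$\Big(\partial_j-\frac{f_j}{f_l}\partial_l\Big)\frac{f_i}{f_l}=\Big(\partial_i-\frac{f_i}{f_l}\partial_l\Big)\frac{f_j}{f_l}.$$

The chain rule applies almost everywhere on $W$ because the triple is free. Multiplying by $f_l^2$ gives $\sum_{\rm cyc}f_l(\partial_jf_i-\partial_if_j)=0$. Together with (16), this is (15).

**Step 3: the form of $\nu$ near the uniform conditional.** Let $s^*$ be the point of $\Sigma$ with $\delta=0$, and let $p^*$ be the common value there of the $p_i$, $i\in T$. At $s^*$, (12) forces $\lambda(p^*,p^*)=1$, so $\psi$ is a constant vector. By symmetry, so is $N$. Since $m\ge5$, every set of at most four indices is free on a neighbourhood $W$ of $s^*$.

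Choose a small open interval $I\ni p^*$ such that every point of $I^4$ occurs as $(p_1,\dots,p_4)$ on $W$. Let $f(x)=\mu(x,p^*)$. Applying (13) at a point with $(p_1,p_2,p_3)=(x,y,p^*)$ gives $\mu(x,y)=f(x)/f(y)$ on $I^2$. We show that $f$ is affine.

Let $\phi(x)=f(x)/x$, and identify each function with its vector of values at $(p_1,\dots,p_4)$. After division by $p_ip_jp_l$, the four identities (15) say that

$$\phi\wedge\big(1\wedge xf'+(x-S)\wedge f'\big)=0 .$$

Thus $1\wedge xf'=-(x-S)\wedge f'$ in the quotient of $\mathbb R^4$ by $\phi$. Either both sides vanish, or they determine the same plane. In both cases the four vectors involved span at most two dimensions in the quotient. So for almost every point of $I^4$, the value vectors of

$$\phi,\quad 1,\quad x,\quad f',\quad xf'$$

have rank at most $3$. Andréief's identity states that

$$\det\Big(\int_Ig_ig_j\Big)_{i,j\le4}=\frac1{4!}\int_{I^4}\det\big(g_i(x_j)\big)^2\,dx .$$

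It shows that any four of our five functions are linearly dependent in $L^2(I)$. There are two cases.

*Suppose $\phi=B+Cx$.* Then $f'=B+2Cx$, and (15) reduces to $2C^2\sum_{\rm cyc}p_l(p_i^2-p_j^2)=0$. The sum is nonzero when its three arguments are distinct. So $C=0$ and $f=Bx$.

*Suppose $\phi,1,x$ are independent.* Then there are constants with

$$f'=A\phi+B+Cx,\qquad xf'=A_1\phi+B_1+C_1x .$$

The right sides are continuous, so $f$ is $C^1$ and both identities hold throughout $I$.

Assume $A\ne0$. Then $(Ax-A_1)\phi$ is a polynomial of degree at most two. So $\phi$ is an affine function plus $\kappa/(x-x_0)$, where $\kappa\ne0$ by independence. The first identity reads $x\phi'=(A-1)\phi+B+Cx$, and it extends to an identity of rational functions. If $x_0\ne0$, only its left side has a double pole. If $x_0=0$, the coefficients of $1/x$ give $-\kappa=(A-1)\kappa$. Both are impossible, so $A=0$.

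It follows that $f=a+Bx+Cx^2/2$ for some $a$. The second identity now puts $Bx+Cx^2$ in the span of $1/x,1,x$, so $C=0$.

In both cases, $f(x)=a+bx>0$ on $I$ for some $a,b$.

**Step 4: continuation over $\Sigma$.** Let $\mathcal G$ be the open set of points of $\Sigma$ near which $(a+bp_i)_{i\in T}$ is a positive multiple of $\nu$. It contains $s^*$. A *chamber* is the part of $\Sigma$ where $p_1,\dots,p_m$ are in a given strict order. Each chamber is a graph over a convex cone, so it is connected. Its closure contains $s^*$, so it meets $\mathcal G$. We show that $\mathcal G$ is relatively closed in each chamber.

Let $\hat s\in\overline{\mathcal G}$ lie in a chamber, with probabilities $\hat p_i$. The vector $(a+b\hat p_i)_i$ is a nonnegative multiple of $\nu$. It is nonzero because the $\hat p_i$ are distinct, so it is positive. By (14), the numbers $\hat p_iN_i$ are the values at $\hat p_i$ of one polynomial of degree at most two. This polynomial is nonzero because $N\ne0$. Hence $N$ has at least $m-2\ge3$ nonzero entries. So at $\hat s$ all pairs are free, and at most one triple is not.

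*A local factorization.* Choose an index $o$ such that all triples containing $o$ are free. For distinct $i,j\ne o$, (13) gives

$$\mu(x,y)=\mu(x,t)/\mu(y,t)\quad\text{for all }(x,y,t)\text{ near }(\hat p_i,\hat p_j,\hat p_o).$$

Define $f_i(x)=\mu(x,\hat p_o)$ for $i\ne o$. For one fixed $j\ne o$, define $f_o(t)=f_j(\hat p_j)/\mu(\hat p_j,t)$. Taking $t=\hat p_o$ in the display, and then $y=\hat p_j$, shows that $\nu$ is proportional to $(f_i(p_i))_{i\in T}$ near $\hat s$.

*A choice of triples.* For distinct $i,j,l$, put

$$B^i_{jl}=a(p_i+p_j+p_l-S)+bp_jp_l .$$

At $\hat s$ we have $B^i_{jl}-B^i_{jl'}=(p_l-p_{l'})(a+bp_j)\ne0$ for $l\ne l'$. So for fixed $i$, the pairs $\{j,l\}$ with $B^i_{jl}=0$ are disjoint. Among the six pairs formed from four indices other than $i$, at most two have $B^i_{jl}=0$, and at most one forms a non-free triple with $i$. For each $i$, fix a pair $\{j,l\}$ that avoids both problems.

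Take a neighbourhood $W$ of $\hat s$ in the chamber on which the factorization and all these freeness and nonvanishing conditions hold. Choose open intervals $K_i\ni\hat p_i$ such that, for each chosen triple, every point of $K_i\times K_j\times K_l$ occurs on $W$.

*The extension.* Pick a point of $\mathcal G\cap W$ with $p_i\in K_i$ for all $i$. Near it, $f_i(p_i)/(a+bp_i)$ does not depend on $i$. Since pairs are free, this ratio is locally constant. After rescaling all $f_i$ by one constant, we have $f_i(x)=a+bx$ on some open interval $I_i\subset K_i$, for every $i$.

Now apply (15) to the triple chosen for $i$, with $(p_i,p_j,p_l)\in K_i\times I_j\times I_l$. There $f_j'=f_l'=b$, and (15) becomes

$$\big(f_i'(p_i)-b\big)\,p_i\,(p_j-p_l)\,B^i_{jl}=0 .$$

So $f_i'=b$ almost everywhere on $K_i$, and $f_i(x)=a+bx$ on all of $K_i$. This holds for every $i$, so $\hat s\in\mathcal G$.

Thus $\mathcal G$ contains all chambers, whose union is dense in $\Sigma$. By continuity, $(a+bp_i)_i$ is a nonnegative multiple of $\nu$ everywhere on $\Sigma$. It can vanish only where all $p_i$, $i\in T$, are equal. The only such point is $s^*$, where it is positive. So the multiple is positive everywhere.

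**Step 5: every pair $(x,y)$ occurs on $\Sigma$.** Letting $q_1\to0$ on $\Sigma$ shows that $a\ge0$. By (9) and Step 4, $F=ma\,\bar u-(ma+b)\xi$ is constant on $\Sigma$.

Fix $x,y>0$ with $x+y<1$. For $0<t\le t_1=(1-x-y)/(m-2)$, consider the point of $\Sigma$ with $q\propto(x,y,t,\dots,t)$, and let $\rho(t)$ be its OOD mass. As $t\to0$, we have $G(q)\to0$ and $D(q)\to\infty$. If $a=0$, then $\xi$ is constant. If $a>0$, then $\xi\to\infty$, since otherwise (8) would make $F$ unbounded. In both cases (4) gives $\rho(t)\to0$.

The continuous function $\rho(t)-(1-x-y-(m-2)t)$ is therefore negative for small $t$, and it is positive at $t_1$. At a zero we have $p_1=x$ and $p_2=y$. Step 4 and (12) then give $a+bx>0$ and

$$\lambda(x,y)=\frac{\psi_2}{\psi_1}=\frac{x(a+by)}{y(a+bx)} .$$

Since $(x,y)$ was arbitrary, $\lambda$ is Möbius. ∎

*Completion of the proof of Theorem 2.* Fix the fibre over $\delta$. It meets $\Omega$ by Lemma 2. Suppose that a run $s(t)$ ends in this fibre. Then $t\mapsto\Psi_{\delta-\delta(t)}(s(t))$ is a continuous path in the intersection of the fibre with $\Omega$. It ends at the endpoint of the run, because $\Psi_0$ is the identity. Its starting point does not depend on the run. So the intersection is connected, and $\mathcal R(q)$ is a nonempty interval.

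If assertion 1, 2 or 3 fails, then case (c), (a) or (b) of Lemma 3 applies, respectively. Lemma 4 then shows that $\lambda$ is Möbius, a contradiction. ∎

### Proposition 1 Proof

The flow $v=w$ is a run of $\lambda_0$. Multiplying its weights $c_{ij}$ by $p_j$ and using $\lambda_1$ gives $v_i=p_iw_i$. Both flows exist for all time, since $w$ is bounded.

Because the graph is connected, $L$ is a strictly convex and coercive function of $\delta$. The contribution of each pair is minimized when $q_i\propto p_i^{\rm ref}e^{r_i/\beta}$, so this conditional is the minimizer.

Along the first flow, $\dot L=-\|w\|^2$. Along the second, the Cauchy–Schwarz inequality gives

$$\dot L=-\sum_{i\in T}p_iw_i^2+\Big(\sum_{i\in T}p_iw_i\Big)^2\le-\rho\sum_{i\in T}p_iw_i^2 .$$

In both cases $\delta$ stays in a compact set. By Theorem 1, all probabilities then stay bounded away from zero. Hence $\dot L\le-c\|w\|^2$ for some $c>0$, which forces $L$ to its minimum and $\delta$ to the minimizer. The policy converges because $\xi_\alpha$ is continuous. ∎

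### Theorems 3 and 4 Proof

The sign of $E_q(0)$ is that of $D(q)-D(q^{\rm ref})$. If it is zero, then $\xi_\alpha=0$ for all $\alpha$. Otherwise, for $\alpha>0$, the root $\xi_\alpha$ has this sign, and so does $E_q(\xi_\alpha)=\xi_\alpha/\alpha$. The same is true of $E_q(\xi_0)=E_q(0)$. For $\alpha'>\alpha$,

$$\xi_\alpha-\alpha'E_q(\xi_\alpha)=(\alpha-\alpha')E_q(\xi_\alpha).$$

Since $\xi-\alpha'E_q(\xi)$ is increasing, $\xi_{\alpha'}-\xi_\alpha$ has the sign of $D(q)-D(q^{\rm ref})$. Theorem 4 follows from (4).

Next, $\xi_\alpha(q)$ is a nondecreasing function of $D(q)$. The distribution $U$ minimizes $D$ and maximizes $G$, so it maximizes $\rho_\alpha$ by (4). Some run reaches $U$, by Lemma 2. The formula for DPO follows from

$$\Phi(0)=\frac{\rho^{\rm ref}}{1-\rho^{\rm ref}},\qquad \log\frac{G(U)}{G(q^{\rm ref})}=\mathrm{KL}(U\,\|\,q^{\rm ref}).$$

If $q^{\rm ref}\ne U$, Theorem 4 gives $\rho_\alpha(U)>\rho_0(U)$ for all $\alpha>0$. By Theorem 2, every non-Möbius rule with $\Lambda\le1$ has supremum $1$ when $m\ge5$. This proves Theorem 3. ∎

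### Corollary 1 Proof

By Theorem 2, some run $s(t)$ ends with conditional $q$ and $\rho>1-\varepsilon$. For an ordered pair $e$, put $Y_e=\omega_eX_e$ and $C_e(t)=\int_0^tc_e(t')/\omega_e(s(t'))\,dt'$. Then $\dot s=\sum_e\dot C_eY_e(s)$.

List the sample $e$ whenever $C_e$ first reaches a new positive multiple of $\eta$. This gives $O(1/\eta)$ samples $e_1,e_2,\dots$ at times $t_1\le t_2\le\cdots$. The running count of $e$, multiplied by $\eta$, is within $\eta$ of $C_e$. Since $t\mapsto Y_e(s(t))$ is Lipschitz, integration by parts gives

$$s(t_n)=s(0)+\eta\sum_{n'<n}Y_{e_{n'}}(s(t_{n'}))+O(\eta)$$

uniformly in $n$, and likewise at the final time. The fields $Y_e$ are Lipschitz on a compact neighbourhood of the run. By the discrete Grönwall inequality, SGD on this list stays within $O(\eta)$ of the run. ∎

### Proposition 2 Proof

Any limiting conditional can be obtained by a choice of $r$.

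For the first instance, take $O=\{k\}$, $\rho^{\rm ref}=\sqrt t$, $q^{\rm ref}\propto(t,1,\dots,1)$ and limiting conditional $U$, and let $t\to0$. By (4), the OOD odds of DPO are $\Theta(t^{1/2-1/m})$, which tends to $0$.

For the balanced flow, $-t^{-1/2}<\xi\le0$, so $u_k\le t^{-1/2}$. Also $\bar u=\bar u^{\rm ref}+\xi=\Theta(1/t)$. At the uniform conditional, the OOD odds equal $\bar u/(mu_k)$, which tends to infinity.

For the second instance, take a uniform reference, $|O|=K$ and limiting conditional $q\propto(K^{-2},1,\dots,1)$. By (6), the OOD odds are $KG(q)=\Theta(K^{1-2/m})$ for DPO and $KH(q)=\Theta(1/K)$ for the balanced flow. Let $K\to\infty$. ∎

### Proposition 3 Proof

The rules of AdaDPO and Naive Balanced DPO are their stated gradient weights. For Balanced-DPO, let $\ell_w,\ell_l<0$ be the log-probabilities of the winner and the loser. The argument of its sigmoid is

$$\beta\,\frac{\ell_l(\ell_w-\ell_w^{\rm ref})-\ell_w(\ell_l-\ell_l^{\rm ref})}{\ell_w+\ell_l}.$$

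Its derivatives in $\ell_w$ and $\ell_l$ are $c\,\ell_l$ and $-c\,\ell_w$, where $c=\beta(\ell_w^{\rm ref}+\ell_l^{\rm ref})/(\ell_w+\ell_l)^2<0$. So its rule is $\ell_l/\ell_w=\log y/\log x$. Detaching the weights gives the same rule.

A Möbius rule is either identically $1$ or of order $1/y$ as $y\to0$ with $x$ fixed. Hence only the first two rows are Möbius, and Theorem 1 applies to them.

The power weights and Balanced-DPO are reversible. Clipped AdaDPO has $\lambda\le x/y$, so $\Lambda\le1$. For the symmetric naive rule, put $t=|\log(x/y)|$. Then

$$\Lambda=\big(1+\min(t,\Delta)\big)\max\Big(1-t,\frac1{1+\Delta}\Big)\le1 .$$

Theorem 2 gives these four rows. The asymmetric naive rule satisfies $\lambda\ge1$, so Theorem 1 gives the last row. ∎
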